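\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\NPcoNP}{\mathsf{NP}\cap\mathsf{coNP}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}
\title{Constant, Log-Star or Logarithmic: Memory beyond a Clock
for Almost-Sure Energy-Parity MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winning an energy-parity objective almost surely in a finite MDP can require
infinite memory. We determine how much of this requirement remains when the
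controller is given a step counter for free.

We exhibit a four-state MDP in which the number of memory modes needed to
make $n$ visits to the dominating colour is $\Theta(\log^* n)$, the iterated
logarithm of $n$. We then prove a trichotomy: for every almost-surely winning
configuration of a finite MDP, this number is $\Theta(1)$, $\Theta(\log^* n)$
or $\Theta(\log n)$. The upper bounds are attained by deterministic
strategies. The lower bounds hold with positive probability under every
winning strategy, even a randomised one.

Bounded memory and a step counter suffice exactly when the configuration is
winning for all choices of positive transition probabilities. Deciding which
of the three rates applies is in $\NPcoNP$.
\end{abstract}

\section{Introduction}

\head{Context}
In a Markov decision process (MDP) with an energy-parity objective, each
transition adds to or subtracts from an energy level. The controller has to
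keep this level non-negative and also satisfy a parity condition. We consider
finite MDPs, and strategies that achieve both goals with probability one.

\head{Focus and Motivation}
A statement that a strategy needs infinite memory can mean different things.
Sometimes the controller only has to know the time. For parity objectives, a
step counter (a \emph{clock}) and one further bit suffice for almost-sure
winning, even in countably infinite MDPs \cite{KMST20}. In other cases the
controller has to retain more and more information about what has happened.
To tell these apart, we give the controller a free clock and ask how fast the
rest of its memory must grow.

\head{Status Quo}
Finite memory suffices for almost-sure energy-B\"uchi objectives \cite{CD11}.
Mayr, Schewe, Totzke and Wojtczak \cite{MSTW17} showed that it does not
suffice for energy-parity objectives, and that almost-sure winning is
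nevertheless decidable in $\NPcoNP$. Their strategies keep track of the
energy level. They use it to switch between a strategy that wins the parity
condition with positive drift and a \emph{bailout} strategy that restores
energy safely. Their lower bound excludes finite memory. It gives no rate of
growth, and it does not apply to strategies with a clock.

\head{Contributions}
We bound the number of memory modes that a winning strategy with a clock uses
up to its $n$-th visit to the dominating colour. Constants may depend on the
MDP.

\smallskip\textit{1)}
We give a four-state MDP in which the optimal bound is $\Theta(\log^* n)$.
The lower bound comes from a general fact about time-dependent gambling with
$w$ states per time step: if every chance of a gain carries a fixed risk of a
loss, then the guaranteed capital never exceeds its initial value with
probability at least $1/\tow(w+O(1))$. Here $\tow$ is the tower function.

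\smallskip\textit{2)}
We prove that the only optimal rates, over all winning configurations of
finite MDPs, are $1$, $\log^* n$ and $\log n$. In particular there are two
gaps. If one can win with $o(\log n)$ modes, then $O(\log^* n)$ modes
suffice, and if one can win with $o(\log^* n)$ modes, then a constant number
suffices. The counterexample of \cite{MSTW17} has the highest of the three
rates.

\smallskip\textit{3)}
We show that the rate is constant if and only if the configuration is winning
whatever positive values the transition probabilities have, and that the rate
can be determined in $\NPcoNP$.

\head{Related Work}
The complexity bound of \cite{MSTW17} was extended to stochastic games in
\cite{MSTW21}. Dantam and Mayr proved finite memory bounds for three
neighbouring problems: $\varepsilon$-optimal energy-parity \cite{DM23},
almost-sure energy with positive mean payoff \cite{DM24}, and parity with
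positive mean payoff \cite{DM26}. A clock with finite memory is known to be
insufficient for several payoff objectives on \emph{infinite} MDPs and arenas
\cite{MM23,BIPTV24}. The examples there can build an increasing demand for
memory into the graph, which is not possible here. Our measure of memory is
that of Hansen, Ibsen-Jensen and Neyman \cite{HIN25}. They show that
$O(\log t)$ public memory states in $t$ steps suffice for near-optimal play
in concurrent mean-payoff games, and that a bounded number does not. We know
of no earlier iterated-logarithm bound, or gap theorem, for energy-parity
strategies.

Several of our ingredients are borrowed. The alternation with a bailout
strategy is from \cite{MSTW17}, and Lemmas~\ref{lem:credit}
and~\ref{lem:finite} recast arguments of that paper. End components without
negative cycles are used in \cite{AK23}. Letting a clock schedule ever longer
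tests goes back to Cover \cite{Cover69}, and reducing errors by alternating
conjunctions and disjunctions is familiar from Valiant's majority formulae
\cite{Valiant84}.

\head{Outline}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:results}
states the results. Section~\ref{sec:rank} introduces the rank of a
configuration, which determines its rate. Section~\ref{sec:upper} proves the
upper bounds. Section~\ref{sec:ladders} proves two inequalities for narrow
Markov chains, and Section~\ref{sec:lower} derives the lower bounds from
them. Section~\ref{sec:decide} shows how to recognise the rank.

\section{Notations}\label{sec:notation}

Logarithms are binary unless written $\ln$. We put $\tow(0)=1$ and
$\tow(h+1)=2^{\tow(h)}$, and $\log^* n$ is the least $h$ with $\tow(h)\ge n$.
A bound $\Omega(\cdot)$ is meant for \emph{all} sufficiently large arguments.

\head{Markov Decision Processes}
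An MDP is a finite directed graph $(V,E)$ in which every state has a
successor and is either \emph{controlled} or \emph{probabilistic}. The edges
leaving a probabilistic state carry positive rational probabilities that sum
to one. We fix a lower bound $p\in(0,\frac12]$ on these probabilities. Edges
have costs, $\cost:E\to\Z$, and states have colours in $\N$. Numbers are
written in binary.

\head{Objectives}
A \emph{configuration} is a pair $(q,k)\in V\times\N$. A run $s_0s_1\ldots$
from $(q,k)$ has $s_0=q$, and its \emph{energy} at time $t$ is
$k+\sum_{i<t}\cost(s_i,s_{i+1})$. Its \emph{dominating colour} is the least
colour that occurs infinitely often, and $N_t$ is the number of occurrences
of that colour up to time $t$. A strategy is \emph{winning} from $(q,k)$ if
almost surely the energy is never negative and the dominating colour is even.
In that case $(q,k)$ is called winning too. Under a winning strategy, no
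finite history of positive probability has negative energy.

\head{Strategies and Memory}
A strategy has memory \emph{modes} $1,2,\ldots$ and starts in mode $1$.
Suppose that at time $t$ it is in state $v$ and mode $m$. If $v$ is
controlled, it draws an edge from a distribution that depends on $(t,v,m)$.
After an edge $e$ has been taken, it draws the next mode from a distribution
that depends on $(t,m,e)$. It is \emph{deterministic} if all these
distributions are Dirac. Every history-dependent strategy has this form,
because modes can encode histories. We measure memory by the random variable
\[
  \mu_t=\text{the largest mode used up to time }t .
\]
Thus $\mu_t=O(1)$ describes finite memory with a clock.

\head{End Components}
An \emph{end component} (EC) is a strongly connected subgraph, with at least
one edge, that contains all edges leaving its probabilistic states. It is
\emph{good} if its least colour is even. For a function $h$ on states, let
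$\cost_h(u,v)=\cost(u,v)+h(v)-h(u)$. We use three standard facts.

\smallskip\noindent(F1)
Under every strategy, the states and edges that occur infinitely often almost
surely form an EC \cite{deAlfaro97}. We call it the \emph{limit} of the run.

\smallskip\noindent(F2)
The optimal expected mean payoff $\gamma$ inside an EC $C$ is the same for
all its states. There is a rational \emph{bias} $h$ such that, over the edges
of $C$ leaving a state, $\cost_h$ has maximum $\gamma$ if the state is
controlled and expectation $\gamma$ if it is probabilistic
\cite[Ch.~8--9]{Puterman}. We call $C$ \emph{positive} if $\gamma>0$. An EC
that contains a positive EC is positive.

\smallskip\noindent(F3)
Consider a sinkless subgraph that contains all edges leaving its
probabilistic states, and a set of target states or edges that is reachable
from all its states. To \emph{head for} the targets is to follow fixed
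shortest paths to them, staying in the subgraph. This needs no memory, and
from any state it meets a target within $|V|$ steps with probability at least
$p^{|V|}$. We fix an integer $A$ such that, for every $j\ge1$, no target is
met within $Aj$ steps with probability at most $8^{-j}$.

\section{Memory Growth under Energy Constraints}\label{sec:results}

\begin{example}\label{ex:main}
In the MDP below only $g$ is probabilistic. State $b$ has colour $1$, state
$g$ has colour $2$, and $s$ and $u$ have colour $3$. The initial
configuration is $(s,0)$.
\begin{center}
\begin{tikzpicture}[>=stealth,auto,
  c/.style={circle,draw,minimum size=6mm,inner sep=0pt},
  r/.style={rectangle,draw,minimum size=6mm,inner sep=0pt}]
\node[c] (s) at (0,0) {$s$};
\node[c] (b) at (-2.6,0) {$b$};
\node[r] (g) at (3,0) {$g$};
\node[c] (u) at (1.5,-1.7) {$u$};
\draw[->] (s) edge[loop above] node {$x$} (s);
\draw[->] (s) edge[bend right=15] node[swap] {$0$} (b);
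\draw[->] (b) edge[bend right=15] node[swap] {$+1$} (s);
\draw[->] (s) edge[bend left=15] node {$-1$} (g);
\draw[->] (g) edge[bend left=15] node {$\frac13,\,0$} (s);
\draw[->] (g) edge[bend left] node {$\frac23,\,0$} (u);
\draw[->] (u) edge[bend left] node {$+2$} (s);
\end{tikzpicture}
\end{center}
In $s$ the controller can place a favourable bet at $g$, collect a subsidy at
$b$, or wait at cost $x$. To win, it must bet infinitely often, collect only
finitely many subsidies, and never bet without funds. On winning runs $N_t$
counts the bets.

The configuration is winning for every $x$. With a clock, the number of modes
needed for $n$ bets is $\Theta(1)$ if $x=1$, it is $\Theta(\log^* n)$ if
$x=0$, and it is $\Theta(\log n)$ if $x=-1$. This follows from
Example~\ref{ex:ranks} and the proof of Theorem~\ref{thm:main}.
\end{example}

Our main result is that no other behaviour is possible.

\begin{theorem}\label{thm:main}
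For every winning configuration of a finite MDP, exactly one of the following
holds.
\begin{enumerate}
\item[(0)] Some winning strategy has $\mu_t=O(1)$.
\item[(1)] Some winning strategy has $\mu_t=O(\log^* t)$, and every winning
strategy has $\mu_t=\Omega(\log^* N_t)$ with positive probability.
\item[(2)] Some winning strategy has $\mu_t=O(\log t)$, and every winning
strategy has $\mu_t=\Omega(\log t)$ with positive probability.
\end{enumerate}
All three cases occur. The strategies for the upper bounds are deterministic,
obey the bound on all runs, and almost surely satisfy
$N_t=\Omega(t/\log^5 t)$.
\end{theorem}

By the last clause, and since $N_t\le t+1$, the upper and lower bounds match
as functions of $n=N_t$. The lower bound in case~(1) has to refer to $N_t$,
because the controller can slow down at no cost (Remark~\ref{rem:slow}).

\begin{theorem}\label{thm:decide}
(a) Case (0) holds if and only if the configuration is winning for every
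choice of positive probabilities on the same graph.
(b) For each of the three cases, deciding whether it holds is in $\NPcoNP$.
\end{theorem}

\section{Ranks and Certificates}\label{sec:rank}

The loop at $s$ in Example~\ref{ex:main} generalises as follows.

\begin{definition}
A \emph{shelter} is an EC without cycles of negative cost. A \emph{charger}
is a shelter with a cycle of positive cost. The \emph{rank} of a good EC $C$
is the first of the following numbers that applies:
\begin{itemize}
\item $0$, if $C$ is a shelter or contains a charger;
\item $1$, if $C$ is positive and contains a shelter;
\item $2$, if $C$ is positive.
\end{itemize}
All other ECs, including those that are not good, have rank $\infty$.
\end{definition}

A shelter or charger inside $C$ need not be good itself.

Let $c:V\to\N\cup\{\infty\}$ have \emph{support} $R=\{v:c(v)<\infty\}$. The
\emph{surplus} of an edge $(u,v)$ inside $R$ is $c(u)+\cost(u,v)-c(v)$. The
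edge is \emph{affordable} if its surplus is non-negative, and
\emph{profitable} if its surplus is positive.

\begin{definition}\label{def:cert}
For $i\in\{0,1,2\}$, the function $c$ is an \emph{$i$-certificate} if the
following hold.
\begin{itemize}
\item[(C1)] Every edge leaving a probabilistic state of $R$ ends in $R$ and
is affordable.
\item[(C2)] From every state of $R$, some path of affordable edges leads to a
profitable edge, or to a good EC all of whose edges are affordable.
\item[(C3)] From every state of $R$, some path inside $R$ leads to an EC
inside $R$ of rank at most $i$.
\end{itemize}
The \emph{rank} of $(q,k)$ is the least $i$ for which some $i$-certificate
has $c(q)\le k$. It is $\infty$ if there is no such $i$.
\end{definition}

We will show that case $(i)$ of Theorem~\ref{thm:main} holds exactly for the
configurations of rank $i$.

\begin{example}\label{ex:ranks}
In Example~\ref{ex:main}, the function $c=0$ satisfies (C1) and (C2). The
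good ECs are those on $\{s,g,u\}$, with or without the loop. Both are
positive, as a bet gains $1/3$ on average. The cycle $s,g,s$ is negative, so
the only possible shelter inside them is the loop. Hence $(s,0)$ has rank
$0$, $1$, $2$ for $x=1$, $0$, $-1$, respectively.

The coB\"uchi counterexample in \cite[Sec.~IV]{MSTW17} has a single good EC,
which contains no shelter. Its configurations are winning, so they fall under
case~(2).
\end{example}

The next two lemmas extract certificates from strategies.

\begin{lemma}\label{lem:credit}
Consider any family of strategies, each winning from its own initial
configuration. Let $c(v)$ be the least energy with which $v$ is visited, with
positive probability, under some member of the family, and $\infty$ if there
is none. Then $c$ satisfies (C1) and (C2).
\end{lemma}
\begin{proof}
Let $c(v)<\infty$, and fix a member and a history of positive probability
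that ends in $v$ with energy $c(v)$. By the definition of $c$, every edge
taken next with positive probability ends in $R$ and is affordable. This
gives (C1). If that edge has surplus $0$, then its target $v'$ is reached
with energy $c(v')$, and the argument repeats. So, on a continuation of
positive probability, the first edge with non-zero surplus is profitable. If
no such continuation has one, then the limit is almost surely a good EC of
affordable edges. This gives (C2).
\end{proof}

\begin{lemma}\label{lem:finite}
Under a winning strategy, the limit almost surely has finite rank.
\end{lemma}
\begin{proof}
Let $C$ be the limit with positive probability. Then $C$ is good. Suppose
that it is not positive, and let $h$ be a bias. Choose $t_0$ such that, with
positive probability, the run has limit $C$ and stays in $C$ from time $t_0$
on. On runs that are in $C$ at time $t_0$, consider the energy plus $h(s_t)$
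for $t\ge t_0$, frozen just before the first edge outside $C$. By (F2) this
is a supermartingale. It is bounded below, so it converges almost surely. Its
increments come from a finite set, so they are eventually zero. Hence
$\cost_h$ vanishes on $C$, and $C$ is a good shelter.
\end{proof}

\section{Winning with Few Modes}\label{sec:upper}

A winning controller may spend only energy that it is certain to have. We
therefore build procedures that rarely fail, and that are never wrong when
they report a gain.

Let $C$ be an EC of finite rank that is not a shelter. Fix a \emph{base}
$D\subseteq C$: a charger in rank $0$, a shelter in rank $1$, and $C$ itself
in rank $2$. In ranks $0$ and $1$, shortest distances in $D$ give an integer
function $f$ on $C$ with $\cost_f\ge0$ on the edges of $D$. In rank $2$ let
$f=0$. The \emph{gain} of a path in $C$ is its total $\cost_f$. Let the
integer $G\ge1$ bound $|\cost_f|$.

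Let $\rho$ be a memoryless deterministic strategy that heads for $D$ inside
$C$, and uses only edges of $D$ once there. In rank $0$, let it head inside
$D$ for a fixed edge $e^+$ of positive gain. In ranks $0$ and $1$, playing
$\rho$ from $D$ never produces a negative gain.

\begin{definition}
A \emph{routine of order $j$} is a deterministic strategy that runs for
exactly $j^5$ steps, uses only edges of $C$, and reports success or failure
by its last mode. From every state of $D$ it must satisfy the following.
\begin{itemize}
\item It fails with probability at most $4^{-j}$.
\item \emph{Every} successful path visits the least colour of $C$, has gain
at least $1$, and ends in $D$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:routine}
For all large $j$ there is a routine of order $j$ with $O(1)$, $O(\log^* j)$
or $O(j)$ modes, if $C$ has rank $0$, $1$ or $2$, respectively.
\end{lemma}
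\begin{proof}
All time intervals below are fixed in advance, so the clock locates them
without any use of modes. A routine that has decided to fail plays $\rho$ for
the remaining time.

\emph{Rank 0.}
Play $\rho$ for $j^5-2Aj$ steps, and check that each of the first $2AGj+1$
intervals of length $Aj$ contains $e^+$. Then head for the least colour for
$Aj$ steps, and play $\rho$ for $Aj$ steps. Succeed if all checks were
passed, the colour was seen and the last state is in $D$. The gain is then at
least $(2AGj+1)-2AGj=1$. The failure probability is at most
$(2AGj+3)8^{-j}\le4^{-j}$. A constant number of flags suffices.

\emph{Rank 2.}
A \emph{block} first plays, for $n$ steps, fixed edges that attain the maxima
in (F2). It then heads for the least colour for $Aj$ steps, and plays $\rho$
for $Aj$ steps. It records its exact gain, and succeeds if the gain is
positive, the colour was seen and the last state is in $D$.

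In the first part, the values $\cost_h-\gamma$ are bounded martingale
differences, and the gain differs from the total $\cost_h$ by a bounded
amount. By Azuma's inequality there is an integer $A'\ge A$ such that, for
$n\ge A'j$, this part gains more than $2AGj$ except with probability
$8^{-j}$. Divide the $j^5$ steps into at most $j^4$ blocks with
$A'j\le n\le4A'j$, and succeed if they all do. This uses $O(j)$ modes and
fails with probability at most $3j^48^{-j}\le4^{-j}$.

\emph{Rank 1.}
The construction for rank $2$ only needs $C$ to be positive. It therefore
provides routines of all orders above some constant, and we use it for the
orders up to a larger constant. Beyond that we use recursion. Put
\[
  j'=\lceil2\log j\rceil,\qquad L=6AGj^2 .
\]
As $j$ is large, we have $j'<j$, a routine of order $j'$ exists,
$(j')^5\le Aj$, and $L\,4^{-j'}\le Lj^{-4}\le\frac12$.

A \emph{round} lasts $2Aj$ steps. It runs the routine of order $j'$ and then
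plays $\rho$. If the routine succeeds, the round gains at least $1$ and ends
in $D$. If the routine fails, the round loses at most $2AGj$, and it ends
outside $D$ with conditional probability at most $8^{-j}$.

A \emph{trial} lasts as long as $L$ rounds. It plays rounds until one fails,
and then waits for its own end by playing $\rho$. It succeeds if all $L$
rounds do. From $D$ this has probability at least $\frac12$.

The routine of order $j$ plays up to $3j$ trials, which takes
$O(j^4)\le j^5$ steps. After the first successful trial it plays $\rho$ until
time $j^5$ and succeeds. It fails if a round ends outside $D$ or if all
trials fail. This has probability at most $3j\,8^{-j}+2^{-3j}\le4^{-j}$.

A successful path contains at least $L$ successful rounds and at most $3j-1$
failed ones. It spends all remaining time in the shelter $D$. So it visits
the least colour, ends in $D$, and gains at least $L-(3j-1)2AGj\ge1$.

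All rounds share the modes of the inner routine, whose last mode is kept
until the round ends. Three more modes are needed: waiting for the next
trial, success, and failure. Two applications of
$j\mapsto\lceil2\log j\rceil$ take a large $j$ below $\log j$. So the
recursion has depth $O(\log^* j)$.
\end{proof}

\begin{lemma}\label{lem:upper}
A configuration $(q,k)$ of rank $i<\infty$ has a deterministic winning
strategy that obeys the upper bound in case $(i)$ of Theorem~\ref{thm:main}
on all runs, and almost surely satisfies $N_t=\Omega(t/\log^5t)$.
\end{lemma}
\begin{proof}
Let $c$ be an $i$-certificate with $c(q)\le k$ and support $R$. The strategy
will stay in $R$. The \emph{slack} is the energy minus the value of $c$ at
the current state. It is initially non-negative, and each edge changes it by
its surplus.

Let $\mathcal C$ be the set of ECs inside $R$ of rank at most $i$. We take a
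shelter in $\mathcal C$ to be its own base. To \emph{settle} in a good EC is
to head for its least colour forever. Almost surely this satisfies the parity
condition, with $N_t=\Omega(t)$.

Let $\beta$ head, along affordable edges, for the targets in (C2). If it
meets a good EC of affordable edges, it settles there. Thus $\beta$ never
lowers the slack.

Let $G$ now bound the absolute gain and surplus of all relevant edges. Choose
$\Delta$ so that, along any path in a member of $\mathcal C$, the slack falls
by at most $\Delta$ if the member is a shelter, and otherwise changes by at
least the gain minus $\Delta$. Choose $j_0$ so that, for $j\ge j_0$, all
routines of order $j$ exist, $j^5\ge Aj$, and
\begin{equation}\label{eq:j0}
  2^{j-2}\ge Gj^5+\Delta+1 .
\end{equation}

\emph{The strategy.}
Time is divided into phases $j=j_0,j_0+1,\ldots$, and phase $j$ consists of
$2^j$ slots of length $j^5$. Until the run settles, each phase is of one of
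two kinds. The first phase is a bailout phase.

A \emph{bailout phase} plays $\beta$ in all slots but the last, and checks
that each of them contains a profitable edge. In the last slot it heads for
the bases inside $R$. On reaching the base of some $C\in\mathcal C$, it
records $C$ and stays in that base until the phase ends. If $C$ is a shelter,
the run then settles in $C$. Otherwise a $C$-phase follows.

A \emph{$C$-phase} runs the routine of order $j$ for $C$ in every slot. It is
followed by another $C$-phase.

These rules are overridden by a \emph{failure}: a check is not passed, no
base is reached, or a routine fails. The strategy then plays $\beta$ for the
rest of the phase, and a bailout phase follows.

\emph{Energy.}
We show that the slack is never negative. Only the steps not played by
$\beta$ matter. In a bailout phase $j$, the search for a base starts with
slack at least $2^j-1$. By \eqref{eq:j0} the slack stays at least $2^{j-1}$
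during that slot, which is enough to settle in a shelter. Suppose that
$C$-phases $j+1,\ldots,l$ follow. Each completed phase $l'<l$ gains at least
$2^{l'}$. Hence, during phase $l$ and up to the end of its first failed
routine, the slack is at least $2^{l-2}-Gl^5-\Delta\ge0$.

\emph{Parity.}
Phase $j$ contains a failure with probability at most $2^j4^{-j}$. By the
Borel--Cantelli lemma there are almost surely only finitely many failures. So
the run settles, or it eventually stays in one $C\in\mathcal C$ and visits
the least colour of $C$ in every slot.

At time $t$ the phase number is $O(\log t)$. This gives
$N_t=\Omega(t/\log^5t)$. Besides the mode of the current routine, the
strategy stores only a bounded amount of information, so
Lemma~\ref{lem:routine} gives the bound on $\mu_t$.
\end{proof}

\begin{remark}\label{rem:slow}
If $i=1$, then all bases are shelters. We can insert pauses of any length
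between the phases, playing $\beta$ before a bailout phase and $\rho$ before
a $C$-phase, and the strategy remains winning. So $\mu_t$ can be made to grow
arbitrarily slowly in $t$.
\end{remark}

\section{Ladders}\label{sec:ladders}

The lower bounds concern the energy that a controller can be sure of, given
only the time, the state and its mode. We first study this quantity in the
abstract. Fix $p$ and an integer $B\ge1$.

\begin{definition}
A \emph{ladder} is a Markov chain whose states are an absorbing state
$\dagger$ and \emph{nodes}, arranged in finite layers $0,1,2,\ldots$ A
transition from a node leads to the next layer or to $\dagger$. Every node
has an integer \emph{level}, and $\dagger$ has level $-\infty$. A node is
\emph{risky} if the next step lowers the level with probability at least $p$.
We require that no transition raises the level by more than $B$, and that the
level can rise only from risky nodes. The ladder has \emph{width} $w$ if each
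layer has at most $w$ nodes.
\end{definition}

\head{The Tower Bound}
Let $Z$ be a set of nodes of level at most $y$. A run that starts in $Z$
\emph{escapes from $Z$ over $y$} if it leaves $Z$ and its first state outside
$Z$ has level greater than $y$. Let $\delta_w$ be the infimum of the
probability of \emph{not} escaping. It is taken over all ladders, all $y$,
all such $Z$ with at most $w$ nodes per layer, and all initial nodes in $Z$.
We put $\delta_0=1$.

For such a set $Z$, and an initial node of level at most $y-jB$ with $j\ge0$,
we have
\begin{equation}\label{eq:iterate}
  \Pr(\text{escape from $Z$ over $y$})\le(1-\delta_w)^{j+1}.
\end{equation}
Indeed, if $j\ge1$, the run must first escape over $y-jB$ from the nodes of
$Z$ of level at most $y-jB$. It must land in $Z$, and does so at level at
most $y-(j-1)B$. Induction and the Markov property give \eqref{eq:iterate}.

\begin{theorem}\label{thm:tower}
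There is a constant $w_0$, depending only on $B$ and $p$, such that
$\delta_w\ge1/\tow(w+w_0)$ for all $w$.
\end{theorem}
\begin{proof}
Let $w\ge1$ and assume that $\delta=\delta_{w-1}>0$. Put
\[
  J=\Bigl\lceil\delta^{-1}\ln\frac{2B}{p\delta^2}\Bigr\rceil\ge1 .
\]
We show that
\begin{equation}\label{eq:rec}
  \delta_w\ge p^{JB}\cdot p\delta/2 .
\end{equation}
Fix $y$ and a set $Z$ with at most $w$ nodes per layer, and stop the run when
it leaves $Z$. With probability at least $p^{JB}$, the first $JB$ steps from
risky nodes, or as many as occur, all lower the level. On this event the run
does not escape before it is at level at most $y-JB$. So it suffices to show
that, from a node $x\in Z$ of level at most $y-JB$, the run fails to escape
with probability at least $p\delta/2$. We count layers from that of $x$, and
may assume that $x$ is the only node of $Z$ in layer $0$.

\emph{Splitting the layers.}
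Let $M_t$ be the highest level of a node of $Z$ in layer $t$, and let
$r_t=\min_{u\le t}M_u$. Let $\tau$ be the first $t\ge1$ such that layer $t$
has no node of $Z$ of level at most $r_{t-1}$, and $\tau=\infty$ if there is
none. These quantities are not random. Every layer $t<\tau$ has a node of $Z$
of level at most $r_t$, and one of level at least $r_t$. So it has at most
$w-1$ nodes of $Z$ strictly above $r_t$, and at most $w-1$ strictly below.

The non-empty sets $I_r=\{t<\tau:r_t=r\}$ are intervals, and each has
$r\le y-JB$. In the first layer of $I_r$, all nodes of $Z$ have level at most
$r$. Let $Z_r^+$ and $Z_r^-$ consist of the nodes of $Z$, in the layers of
$I_r$, of level greater than $r$ and less than $r$, respectively. Both sets
have at most $w-1$ nodes per layer.

\emph{Few ascents.}
An \emph{$r$-ascent} is a step that starts at a time in $I_r$, at a level at
most $r$, and ends at a level above $r$. We claim that, from any node,
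\begin{equation}\label{eq:ascent}
  \Pr(\text{there is a further $r$-ascent})\le1-p\delta .
\end{equation}
No such ascent occurs before the run meets a risky node of level at most $r$
in a layer of $I_r$. From the first such node, the level drops below $r$ with
probability at least $p$. The run has then left $Z$, or has passed the end of
$I_r$, or is in $Z_r^-$. In the last case, with probability at least $\delta$
it does not escape from $Z_r^-$ over $r-1$. It then stays below $r$ until it
leaves $Z$ or passes the end of $I_r$. This proves \eqref{eq:ascent}. In
particular, the expected number of $r$-ascents is at most $1/(p\delta)$.

\emph{Ascents rarely lead to an escape.}
Suppose that the run escapes from $Z$ by a step that starts at a time in
$I_r$. It was at level at most $r$ when $I_r$ began, so it has made an
$r$-ascent. The last one ended in $Z_r^+$, at level at most $r+B\le y$, and
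was followed by an escape from $Z_r^+$ over $y$. By \eqref{eq:iterate}, any
given ascent has such a continuation with conditional probability at most
$(1-\delta)^{\lfloor(y-r)/B\rfloor}$. Hence the probability of escaping by a
step that starts before $\tau$ is at most
\[
  \sum_{r\le y-JB}\frac{(1-\delta)^{\lfloor(y-r)/B\rfloor}}{p\delta}
  =\frac{B(1-\delta)^J}{p\delta^2}\le\frac12 .
\]
This settles the case $\tau=\infty$.

If $\tau<\infty$, let $r=r_{\tau-1}$. With probability at least $\frac12$ the
run has not escaped when $I_r$ begins. If it is still in $Z$ at that time,
its level is at most $r$. Layer $\tau$ has no node of $Z$ of level at most
$r$. So, unless the run makes an $r$-ascent, it leaves $Z$ by time $\tau$
without escaping. By \eqref{eq:ascent}, the probability of never escaping is
at least $p\delta/2$. This proves \eqref{eq:rec}.

\emph{Solving the recurrence.}
By \eqref{eq:rec} there is a constant $K\ge1$ with
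$1/\delta_w\le2^{K/\delta_{w-1}^2}$. The numbers $z_w=4K/\delta_w^2\ge4K$
then satisfy $z_w\le4K\cdot2^{z_{w-1}/2}\le2^{z_{w-1}}$. Choose $w_0$ with
$\tow(w_0)\ge z_0$.
\end{proof}

\head{The Exponential Bound}
If the run can never wait, a much stronger bound holds. We prove it by finding
many disjoint small sets of times at which bad luck is fatal.

\begin{theorem}\label{thm:exp}
Consider a ladder of width $w\ge1$ in which all nodes are risky and have
non-negative level. Put $H=2(B+1)w$. From a node of level $y_0$, the
probability of avoiding $\dagger$ for $n>4y_0$ steps is at most
\[
  \exp\Bigl(-\frac{n\,p^H}{(4B+2)H}\Bigr).
\]
\end{theorem}
\begin{proof}
Count layers from that of the initial node. We can realise the chain together
with independent bits $\xi_0,\ldots,\xi_{n-1}$, each equal to $1$ with
probability $p$, such that step $t$ from a node lowers the level whenever
$\xi_t=1$.

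Let $\lfloor y\rfloor_t$ be the highest level in layer $t$ that is at most
$y$, and $-\infty$ if there is none. For $K\subseteq\{0,\ldots,n-1\}$, define
$y_0^K=y_0$ and
\[
  y_{t+1}^K=\begin{cases}
    \lfloor y_t^K-1\rfloor_{t+1}&\text{if }t\in K,\\
    \lfloor y_t^K+B\rfloor_{t+1}&\text{otherwise.}
  \end{cases}
\]
If $\xi_t=1$ for all $t\in K$, then by induction the level at each time $t$
is at most $y_t^K$. Call $K$ \emph{fatal} if $y_n^K=-\infty$.

We claim that every set $F$ of at most $n/(4B+2)$ times is disjoint from some
fatal set of size less than $H$. Suppose not. For $0\le j<H$ put
\[
  x_t(j)=\min\{y_t^K:K\cap F=\emptyset,\ |K|\le j\}.
\]
For $t\le n$ these numbers are levels of layer $t$, and they are
non-increasing in $j$. So all but at most $w$ indices $j$ satisfy $j\ge1$ and
$x_t(j)=x_t(j-1)$. For such an index and $t\notin F$, adding $t$ to a set
that attains $x_t(j-1)$ shows that $x_{t+1}(j)\le x_t(j)-1$. For all $j$ and
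$t$ we have $x_{t+1}(j)\le x_t(j)+B$.

Thus the average of $x_t(j)$ over $j$ falls by at least
$(H-w-wB)/H=\frac12$ when $t\notin F$, and rises by at most $B$ when
$t\in F$. At time $n$ it is at most
\[
  y_0-n/2+(B+\tfrac12)|F|\le y_0-n/4<0 .
\]
This is impossible, and the claim follows.

Applying the claim greedily gives at least $n/((4B+2)H)$ pairwise disjoint
fatal sets of size less than $H$. Each has all its bits equal to $1$ with
probability at least $p^H$, independently of the others. If this happens for
one of them, the run is in $\dagger$ at time $n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

To obtain ladders from strategies, we first adjust the costs.

\begin{definition}
A \emph{weighting} of an EC $C$ is a function
$\wt(u,v)=a\cdot\cost(u,v)+h(v)-h(u)$ on its edges, where $a\ge1$ is an
integer and $h$ takes values in $\N$. A \emph{gamble} is a probabilistic
state with an outgoing edge of negative weight. The weighting is
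\emph{adverse} if all edges of positive weight start at gambles. It is
\emph{strictly adverse} if all edges of non-negative weight do.
\end{definition}

The weight and the cost of a cycle have the same sign.

\begin{lemma}\label{lem:weights}
Let $C$ be an EC.
\begin{enumerate}
\item If $C$ contains no charger, then it has an adverse weighting, and it is
not positive for some choice of positive probabilities.
\item If $C$ contains no shelter, then it has a strictly adverse weighting.
\item Under an adverse weighting, all edges of every shelter in $C$ have
weight $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For rational $\varepsilon\in(0,1)$, consider the following mean-payoff game
on $C$. At a probabilistic state, a minimising opponent selects an edge. That
edge is taken with probability $1-\varepsilon$, and otherwise a uniformly
random outgoing edge is taken. In finite stochastic mean-payoff games of
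perfect information, both players have memoryless deterministic strategies
that are optimal from all states \cite{LL69}. Fixing such a strategy of the
opponent gives $C$ new positive probabilities. Their optimal mean payoff
$\gamma_\varepsilon$ is the value of the game at every state. By (F2),
scaling and shifting a bias gives an adverse weighting if
$\gamma_\varepsilon\le0$, and a strictly adverse one if
$\gamma_\varepsilon<0$.

Suppose that $\gamma_\varepsilon\ge0$ for all $\varepsilon$. Fix a memoryless
deterministic strategy of the controller that is optimal along a sequence
$\varepsilon\to0$. Let $D$ be a bottom strongly connected component of the
graph that it induces. This is an EC. If $D$ had a negative cycle, it would
have a simple one, and the opponent could select edges that lead to this
cycle and then around it. As $\varepsilon\to0$, the stationary distribution
on $D$ would converge to the uniform distribution on the cycle, which is the
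only stationary distribution for $\varepsilon=0$. The mean payoff would
become negative, a contradiction. So $D$ is a shelter. If
$\gamma_\varepsilon>0$ for all $\varepsilon$, then $D$ also has a positive
cycle. This proves 1) and 2).

For 3), let $D$ be a shelter. Shortest distances give a function $\pi$ with
$\wt(u,v)\ge\pi(v)-\pi(u)$ on $D$. If $u$ minimises $\pi$, then its edges in
$D$ have non-negative weight, so $u$ is not a gamble. These edges therefore
have weight $0$ and lead to minimisers. Since $D$ is strongly connected, all
its states are minimisers.
\end{proof}

\head{The Ladders of a Strategy}
Fix a winning strategy, an EC $C$ with an adverse weighting, and $m\ge1$. Let
the integer $B\ge1$ bound the weights. The triples (time, state, mode) form a
Markov chain. For a triple $x$ of positive probability, let $e(x)\ge0$ be the
least energy of a history of positive probability that ends in $x$. Every
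transition $x\to x'$ can be appended to that history. If it uses the edge
$(v,v')$, then
\begin{equation}\label{eq:least}
  e(x')\le e(x)+\cost(v,v').
\end{equation}

Let $\mathcal L_m$ have as nodes those triples of positive probability whose
state is in $C$ and whose mode is at most $m$. Transitions that use an edge
outside $C$, or lead to a mode above $m$, are redirected to $\dagger$. A node
$x$ with state $v$ has level $a\,e(x)+h(v)\ge0$. By \eqref{eq:least}, the
change of level along a transition is at most the weight of its edge. Nodes
at gambles are therefore risky, and the level cannot rise from other nodes.

So $\mathcal L_m$ is a ladder of width $|V|m$. If the weighting is strictly
adverse, all its nodes are risky. The levels in layer $t$ are bounded by a
number $Y_t$ that does not depend on $m$.

\begin{lemma}\label{lem:log}
Let $C$ be an EC that contains no shelter. Under a winning strategy, almost
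all runs with limit $C$ satisfy $\mu_t=\Omega(\log t)$.
\end{lemma}
\begin{proof}
Take a strictly adverse weighting and fix $t_0$. Apply Theorem~\ref{thm:exp}
to $\mathcal L_m$ from layer $t_0$, with $m=\lfloor\kappa\log n\rfloor$. If
the constant $\kappa>0$ is small enough, the bound is at most $e^{-\sqrt n}$
for all large $n$. It bounds the probability that the run stays in $C$ from
time $t_0$ to time $t_0+n$ and has $\mu_{t_0+n}\le m$. By the Borel--Cantelli
lemma, almost all runs that stay in $C$ from $t_0$ on have
$\mu_{t_0+n}>\kappa\log n$ for all large $n$. Take the union over $t_0$.
\end{proof}

\begin{lemma}\label{lem:logstar}
Let $C$ be a good EC that contains no EC of rank $0$. Under a winning
strategy, almost all runs with limit $C$ satisfy
$\mu_t\ge\log^*N_t/(2|V|)$ for all large $t$.
\end{lemma}
\begin{proof}
The component $C$ contains neither a charger nor a good shelter. Take an
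adverse weighting, and let $d$ be the least colour of $C$. Call an edge of
$C$ \emph{idle} if it has weight $0$ and does not start at a gamble. Call the
other edges of $C$ \emph{active}.

Let $z$ be a state of $C$ with colour $d$. The maximal probability of
returning from $z$ to $z$ along idle edges is attained, as the MDP is finite.
If it were $1$, then by (F1) some EC of idle edges would contain $z$, and
this would be a good shelter. So it is less than $1$. Hence there is a
constant $K$ such that, after any history, a stretch of idle edges contains
at most $K$ visits to colour $d$ in expectation.

Fix $t_0$ and follow the run in $\mathcal L_m$ from layer $t_0$. Let $X_m$
count its visits to colour $d$ before it reaches $\dagger$, with $X_m=0$ if
the triple at time $t_0$ is not a node. Put
\[
  w=|V|m,\qquad L=Y_{t_0}+B\lceil m/\delta_w\rceil .
\]
By \eqref{eq:iterate}, applied to all nodes of level at most $L$, the level
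ever exceeds $L$ with probability at most $e^{-m}$.

Stop the run when it reaches $\dagger$ or exceeds level $L$, and group its
active steps into consecutive blocks of $L+1$. Given the past, with
probability at least $p^{L+1}$ all gambles in a block take a negative edge.
Then every active step of the block lowers the level, and no idle step raises
it. As nodes have non-negative levels, no further block can start. So the
expected number of active steps is at most $(L+1)p^{-(L+1)}$. The expected
number of visits to colour $d$ before the run is stopped is thus at most
\[
  Q_m=K\bigl(1+(L+1)p^{-(L+1)}\bigr).
\]
Markov's inequality gives $\Pr(X_m>2^mQ_m)\le e^{-m}+2^{-m}$. By
Theorem~\ref{thm:tower}, for all large $m$,
\[
  t_0+2^mQ_m\le\tow(w+w_0+2)\le\tow(2|V|m).
\]

Now consider the runs with limit $C$ that stay in $C$ from time $t_0$ on.
Their dominating colour is $d$, and $\mu_t\le m$ implies $N_t\le t_0+X_m$. By
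the Borel--Cantelli lemma, almost all of them satisfy, for all large $m$ and
all $t$,
\[
  \mu_t\le m\ \Longrightarrow\ N_t\le\tow(2|V|m).
\]
Since $N_t\to\infty$, this forces $\mu_t\to\infty$. Taking $m=\mu_t$ gives
the stated bound. Take the union over $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any winning strategy from $(q,k)$, and let $c$ be the function that
Lemma~\ref{lem:credit} assigns to it. Then $c(q)\le k$, and (C1) and (C2)
hold. The run almost surely stays in the support $R$, and it visits each
state of $R$ with positive probability. By Lemma~\ref{lem:finite}, (C3) holds
for $i=2$. So $(q,k)$ has some rank $i\le2$, and Lemma~\ref{lem:upper} gives
the upper bound of case $(i)$.

Let $i\ge1$. Then $c$ is not an $(i-1)$-certificate, so some $v\in R$ has no
path inside $R$ to an EC inside $R$ of rank less than $i$. The run visits $v$
with positive probability. Its limit $C$ then almost surely has finite rank
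and contains no EC of rank less than $i$. If $i=1$, Lemma~\ref{lem:logstar}
applies. If $i=2$, then $C$ has rank $2$ and so contains no shelter, and
Lemma~\ref{lem:log} applies.

The three cases exclude each other because $N_t\to\infty$ and
$\log^*t=o(\log t)$. They all occur by Example~\ref{ex:ranks}.
\end{proof}

\section{Recognising the Rank}\label{sec:decide}

We have shown that a configuration is winning exactly if its rank is finite,
and that its rank is the number of its case.

\begin{proof}[Proof of Theorem~\ref{thm:decide}(a)]
The definition of a $0$-certificate does not mention the probabilities. This
gives one direction.

For the other, we first note that (C1) and (C2) are preserved by taking the
pointwise minimum $c$ of two functions $c_1,c_2$. This is immediate for (C1).
For (C2), let $c(v)=c_1(v)<\infty$. Follow the path that $c_1$ provides from
$v$, through the profitable edge or through all edges of the good EC at its
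end. If $c=c_1$ all along, the same witness works for $c$. Otherwise the
first edge into a state with $c<c_1$ is profitable for $c$.

We now show, by induction on $|U|$, that for every $U\subseteq V$ there are
probabilities under which every $2$-certificate with support in $U$ is
pointwise at least some $0$-certificate. The case $U=V$ completes the proof.

Let $c$ be the least function with support in $U$ that satisfies (C1) and
(C2), and let $R$ be its support. If $c$ is a $0$-certificate, any
probabilities will do. Otherwise let $X\ne\emptyset$ be the set of states of
$R$ at which (C3) fails for $i=0$. Take the probabilities that the induction
hypothesis provides for $R\setminus X$, and change them on $X$ as follows.

The maximal good ECs inside $X$ are disjoint, because the union of two
intersecting good ECs is a good EC. None contains a charger or a good
shelter. By Lemma~\ref{lem:weights} we can choose the probabilities so that
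none is positive. Then all ECs inside $X$ have infinite rank.

A $2$-certificate with support in $U$ has its support in $R$. No path inside
$R$ leaves $X$, so by (C3) this support avoids $X$. The certificate is
therefore unaffected by the change of probabilities, and the induction
hypothesis applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}(b)]
It suffices to decide whether the rank is at most $i$ in polynomial time with
an oracle in $\NPcoNP$. With such an oracle one can compute, for each state
$v$, the least $k$ for which $(v,k)$ is winning \cite{MSTW17}. This settles
$i=2$.

Let $i\le1$. Start with $U=V$ and repeat the following step. Turn all states
outside $U$ into absorbing states of odd colour, and compute the function $c$
of least winning energies, with support $R\subseteq U$. Stop if (C3) holds.
Otherwise let $U$ be the set of states of $R$ at which it holds. There are at
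most $|V|+1$ iterations.

By Lemma~\ref{lem:credit}, applied to the family of all winning strategies,
the final $c$ is an $i$-certificate. Conversely, let $c'$ be any
$i$-certificate. If its support lies in $U$, then $c\le c'$ by
Lemma~\ref{lem:upper}, and by (C3) its support also lies in the next set $U$.
So the final $c$ is the least $i$-certificate, and it remains to test whether
$c(q)\le k$.

To evaluate (C3), compute, for each even colour $d$, the maximal ECs inside
$R$ with least colour $d$. Every good EC inside $R$ lies in one of these.
Such a component $C$ contains an EC of rank $0$ exactly if it contains a
charger or a good shelter. It contains an EC of rank at most $1$ exactly if
this holds, or if $C$ is positive and contains a shelter. Positivity can be
tested by linear programming.

A charger, a good shelter or a shelter can be guessed and checked in
polynomial time. By Lemma~\ref{lem:weights}, $C$ contains no shelter exactly
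if it has a strictly adverse weighting. By the same lemma, $C$ contains
neither a charger nor a good shelter exactly if it has an adverse weighting
under which no good EC consists of edges of weight $0$. In that case every
adverse weighting has this property, which can be checked in polynomial time.
Once the signs of the weights are fixed, $h/a$ is a solution of a system of
linear inequalities, so weightings of polynomial size suffice. Both tests are
therefore in $\NPcoNP$.
\end{proof}

\section{Conclusions and Future Work}

A clock removes the need for infinite memory found in \cite{MSTW17} precisely
when winning does not depend on the values of the probabilities. For all
other winning configurations the memory must grow, at one of two rates. The
rate is $\log^* n$ if the controller can arrange to wait without loss inside
the components where it wins, and $\log n$ if it cannot.

Our results concern MDPs with one energy dimension. We do not know which rates
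occur in stochastic games, where an opponent may interrupt the waiting, or in
several dimensions, where waiting may preserve only some of the resources. We
have also left open how the constants in Theorem~\ref{thm:main} depend on the
size of the MDP.

\begin{thebibliography}{99}

\bibitem{KMST20}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke, ``Strategy complexity of
parity objectives in countable MDPs,'' in \emph{CONCUR}, 2020.
arXiv:2007.05065.

\bibitem{CD11}
K.~Chatterjee and L.~Doyen, ``Energy and mean-payoff parity Markov decision
processes,'' in \emph{MFCS}, 2011. arXiv:1104.2909.

\bibitem{MSTW17}
R.~Mayr, S.~Schewe, P.~Totzke, and D.~Wojtczak, ``MDPs with energy-parity
objectives,'' in \emph{LICS}, 2017. arXiv:1701.02546.

\bibitem{MSTW21}
R.~Mayr, S.~Schewe, P.~Totzke, and D.~Wojtczak, ``Simple stochastic games
with almost-sure energy-parity objectives are in NP and coNP,'' in
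\emph{FoSSaCS}, 2021. arXiv:2101.06989.

\bibitem{DM23}
M.~Dantam and R.~Mayr, ``Approximating the value of energy-parity objectives
in simple stochastic games,'' in \emph{MFCS}, 2023. arXiv:2307.05762.

\bibitem{DM24}
M.~Dantam and R.~Mayr, ``Finite-memory strategies for almost-sure
Energy-MeanPayoff objectives in MDPs,'' in \emph{ICALP}, 2024.
arXiv:2404.14522.

\bibitem{DM26}
M.~Dantam and R.~Mayr, ``Mean-payoff-parity and lifting strategies from MDPs
to 2-player stochastic games,'' in \emph{CONCUR}, 2026. arXiv:2606.19324.

\bibitem{MM23}
R.~Mayr and E.~Munday, ``Strategy complexity of point payoff, mean payoff and
total payoff objectives in countable MDPs,'' \emph{Log. Methods Comput.
Sci.}, vol.~19, 2023. arXiv:2203.07079.

\bibitem{BIPTV24}
S.~Bose, R.~Ibsen-Jensen, D.~Purser, P.~Totzke, and P.~Vandenhove, ``The
power of counting steps in quantitative games,'' in \emph{CONCUR}, 2024.
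arXiv:2406.17482.

\bibitem{HIN25}
K.~A. Hansen, R.~Ibsen-Jensen, and A.~Neyman, ``Stochastic games with limited
public memory,'' 2025. arXiv:2505.02623.

\bibitem{AK23}
M.~Ajdar\'ow and A.~Ku\v{c}era, ``Asymptotic complexity estimates for
probabilistic programs and their VASS abstractions,'' in \emph{CONCUR}, 2023.
arXiv:2307.04707.

\bibitem{Cover69}
T.~M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math.
Statist.}, vol.~40, pp.~828--835, 1969.

\bibitem{Valiant84}
L.~G. Valiant, ``Short monotone formulae for the majority function,''
\emph{J. Algorithms}, vol.~5, pp.~363--366, 1984.

\bibitem{deAlfaro97}
L.~de~Alfaro, ``Formal verification of probabilistic systems,'' Ph.D. thesis,
Stanford University, 1997.

\bibitem{Puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}. Wiley, 1994.

\bibitem{LL69}
T.~M. Liggett and S.~A. Lippman, ``Stochastic games with perfect information
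and time average payoff,'' \emph{SIAM Review}, vol.~11, pp.~604--607, 1969.

\end{thebibliography}
\end{document}
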